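# THE PRICE OF CHOOSING A TAIL THRESHOLD BY SEQUENTIAL GOODNESS-OF-FIT TESTS

Claude

*Autonomous unpublished manuscript*

Hill (1975) proposed choosing the number of order statistics in his estimator by testing log-spacings for exponentiality until a test rejects. Hall and Welsh (1985) argued against this from the low power of one statistic at one distribution. We determine what the method can achieve with arbitrary symmetric, scale-invariant tests when the second-order parameter $\rho$ is unknown. For suitably smooth tails, no single test has asymptotic power on $o(n^{4\rho/(4\rho+1)})$ spacings, and sequences of tests that are monotone for majorization fail below the same exponent. Nevertheless, there is a sequence of symmetric tests that gives Hill's estimator the rate $(L_n/n)^{\rho/(2\rho+1)}$, for all $\rho>0$ at once, provided $L_n/(\log n)^2\to\infty$. This requires only a second-order bound on the density. The condition on $L_n$ is also necessary, even on a fixed one-parameter family. For stopping rules that may use the order of the spacings, the corresponding necessary and sufficient condition is $\liminf L_n/\log\log n>0$.

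*AMS 2020 subject classifications.* Primary 62G32, 62L10; secondary 62G10, 62G20.

*Key words and phrases.* Adaptive estimator, goodness of fit, Hill's estimator, majorization, regular variation, spacings, stopping rule.

## 1. Introduction

Let $X_{n1}\le\dots\le X_{nn}$ be an ordered sample from a distribution $F$ on $(0,\infty)$ with $F(x)\sim Cx^\alpha$ as $x\downarrow0$. Put

$$Y_i=i\log(X_{n,i+1}/X_{ni}),\qquad \bar Y_r=r^{-1}\sum_{i=1}^rY_i,\qquad \hat\alpha_r=1/\bar Y_r,\qquad \hat C_r=r/(nX_{n,r+1}^{\hat\alpha_r}).$$

The difficulty in using these estimators is the choice of $r$. If $F$ is an exact power, the $Y_i$ are independent exponential variables with a common mean. Hill (1975) therefore proposed increasing $r$ until $Y_1,\dots,Y_r$ fail a goodness-of-fit test. In this paper we find the best rate of convergence that any choice of tests can give.

Hall and Welsh (1985) studied the model

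$$F(x)=Cx^\alpha\{1+Dx^\beta+o(x^\beta)\},\qquad D\ne0,\quad \rho=\beta/\alpha>0, \tag{1.1}$$

in which the best $r$ is of order $n^{2\rho/(2\rho+1)}$. Given an interval containing $\rho$, they estimated this $r$ directly and obtained the rate $n^{-\rho/(2\rho+1)}$, which is the minimax rate of Hall and Welsh (1984). They also examined Hill's proposal. For $F^{-1}(u)=u(1+u)$, where the best $r$ is of order $n^{2/3}$, they proved that $S=\bar Y_r^{-2}\sum_{i\le r}Y_i^2$ detects nothing while $r=o(n^{4/5})$. They took it as evident that a sequence of tests inherits the weakness of its members.

Later methods use the order of the $Y_i$, and not merely their empirical distribution. They include the diagnostic of Guillou and Hall (2001) and the rules related to Lepski's (1990) method in Drees and Kaufmann (1998), Grama and Spokoiny (2008), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025). Belzile and Davison (2026) give a survey. Carpentier and Kim (2015) showed that every estimator loses a power of $\log\log n$ in the worst case over second-order classes. Their least favourable distributions change with $n$, so their bound does not separate sequential methods from others at a fixed $F$ satisfying (1.1).

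Statements about individual spacings need conditions on the density. We suppose that $\log F^{-1}$ is locally absolutely continuous on an interval $(0,u_0)$, and write

$$u\,(\log F^{-1})'(u)=\alpha^{-1}\{1+\eta(u)\}.$$

We use two conditions as $u\downarrow0$.

**(A)** $\eta(u)=O(u^\rho)$.

**(B)** Condition (A) holds, $\eta$ is continuously differentiable, and $u\eta'(u)=O(u^\rho)$.

Condition (A) says that the density is $C\alpha x^{\alpha-1}\{1+O(x^{\alpha\rho})\}$. Our lower bounds use only the distributions $F_{\alpha\rho}$ given by

$$F_{\alpha\rho}^{-1}(u)=\{u(1+u^\rho)\}^{1/\alpha},\qquad 0<u<1.$$

These satisfy both (1.1) and (B), with $\eta(u)=\rho u^\rho/(1+u^\rho)$. The example of Hall and Welsh is $F_{11}$.

A *symmetric test* is a Borel rejection region for $(Y_1,\dots,Y_r)$ that is invariant under permutations and under a common change of scale. A *symmetric procedure* consists of one such test for each $r$, depending on $r$ and $n$ in any way. It stops at the first rejected index $\tau$, or at $m=[n/\log n]$ if there is no earlier rejection. Let $P_0$ be the law under which the $Y_i$ are independent unit exponentials. The *level* of the procedure is $P_0(\tau<m)$. We ask for which sequences $L_n\ge1$ one can have

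$$\hat\alpha_\tau-\alpha=O_p\{(L_n/n)^{\rho/(2\rho+1)}\} \tag{1.2}$$

at each fixed $F$, without knowing $\rho$.

Section 2 shows that under (B) every symmetric test is asymptotically powerless when $r=o(n^{4\rho/(4\rho+1)})$. Section 3 shows that sequences of monotone tests fail below the same exponent, whatever their critical values. This covers $S$, and so proves the sequential claim of Hall and Welsh for their statistic.

The passage from single tests to sequences is, however, invalid in general. Sections 4 and 5 contain our main result. *If $L_n/(\log n)^2\to\infty$, one symmetric procedure achieves (1.2) for every $\rho>0$ and every $F$ satisfying (A). Otherwise no symmetric procedure achieves it, even for the distributions $F_{1\rho}$ with $\rho$ in a short interval.* Section 6 shows that for arbitrary stopping times of the spacings the critical order of $L_n$ is $\log\log n$. Thus Hill's estimator at a stopping time can never match the plug-in rate throughout (1.1). Our successful tests serve to locate the limit of the method, and we do not propose them for routine use.

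We close with an informal explanation of how powerless tests can succeed. To first order, the departure from exponentiality is a slow drift in scale. An unordered sample of unknown scale cannot reveal this. But its smallest element changes only rarely as $r$ grows, and so acts as a fixed mark against which $\bar Y_r$ moves. Suppose we reject when $\log(\bar Y_r/\min_{i\le r}Y_i)$ lies on one of many narrow, equally spaced teeth. The chance of lying on a tooth at a given $r$ is almost unaffected by drift. Without drift the statistic seldom reaches a tooth, while with enough drift it must cross one. The false-alarm probability for each doubling of $r$ is inversely proportional to the standardized distance between teeth. There are about $\log n$ doublings, so that distance must exceed $\log n$ standard errors.

## 2. Single tests

In this section we extend Theorem 2.1 of Hall and Welsh (1985) to all symmetric tests, by a construction that is needed again in Section 5.

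**THEOREM 2.1.** *Assume (B), and let $R=o(n^{4\rho/(4\rho+1)})$. Then*

$$\sup_{r\le R}\ \sup_A|P_F\{(Y_1,\dots,Y_r)\in A\}-P_0\{(Y_1,\dots,Y_r)\in A\}|\to0,$$

*where $A$ ranges over all symmetric tests. The order is sharp: under $F_{\alpha\rho}$, the test of fixed size that rejects for large $S$ has power tending to one if $r/n^{4\rho/(4\rho+1)}\to\infty$ and $r=o(n)$.*

The analogous fourth-root barrier for symmetric functions of uniform spacings is classical; see Chibisov (1961), Sethuraman and Rao (1970) and Lockhart (2016).

Throughout, $K$ denotes a constant that does not depend on $n$ or $r$, and $\delta_r=(r/n)^\rho$. Write $X_{ni}=F^{-1}(U_i)$, where the $U_i$ are uniform order statistics and $U_{n+1}=1$. By Rényi's representation, the variables $Z_i=i\log(U_{i+1}/U_i)$ are independent unit exponentials. When $U_{i+1}<u_0$,

$$\alpha Y_i=\int_0^{Z_i}\{1+\eta(U_{i+1}e^{-v/i})\}\,dv. \tag{2.1}$$

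We use the standard facts that $\|nU_i/i-1\|_p\le K_pi^{-1/2}$ and that, as $R\to\infty$,

$$\max_{R\le i\le n}|nU_i/i-1|=o_p(1),\qquad \max_{R\le r\le n}|\bar Z_r-1|=O_p(R^{-1/2}). \tag{2.2}$$

Part (b) of the first lemma is a total variation form of the exponential regression model of Feuerverger and Hall (1999) and Beirlant et al. (1999).

**LEMMA 2.1.** *Let $R=o(n)$. The law of $(\alpha Y_i)_{i\le R}$ is within $o(1)$ in total variation of*

(a) *the law of $(Z_i)_{i\le R}$, if (A) holds and $R\delta_R^2\to0$;*

(b) *the law of $(\mu_iZ_i)_{i\le R}$, where $\mu_i=1+\eta(i/n)$, if (B) holds.*

**PROOF.** Since $U_{R+1}\to0$ in probability, we may multiply $\eta$ by a smooth cutoff. So assume that $\alpha=1$, that $|\eta|\le\frac12$, and that the bounds in (A) or (B) hold on $(0,1)$.

If $Y$ has hazard rate $h$, the Kullback–Leibler divergence of its law from the exponential law of rate $\theta$ is

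$$E\int_0^Y\{h\log(h/\theta)-h+\theta\}\,dy\le KE\int_0^Y(h-\theta)^2dy, \tag{2.3}$$

the inequality holding when $h$ and $\theta$ lie in $[\frac12,2]$. Given $Z_{i+1},\dots,Z_n$, formula (2.1) shows that $Y_i$ has hazard rate $1/(1+\eta)$, evaluated at the corresponding quantile. By the chain rule and convexity, the divergence of the joint law from the proposed product is at most

$$K\sum_{i\le R}E\Big\{Z_i\sup_{U_i\le u\le U_{i+1}}|\eta(u)-\eta_i|^2\Big\},$$

where $\eta_i=0$ in (a) and $\eta_i=\eta(i/n)$ in (b). In (a) the $i$th term is $O(\delta_i^2)$. In (b) we have $|\eta(u)-\eta_i|\le K|u^\rho-(i/n)^\rho|$, so the $i$th term is $O(\delta_i^2/i)$ and the sum is $O(\delta_R^2)$. Pinsker's inequality completes the proof. ∎

Put $T_r=r\bar Y_r$, $W_r=(Y_1,\dots,Y_r)/T_r$ and $B_r=Y_{r+1}/T_{r+1}$. The vectors $W_r$ and $(B_1,\dots,B_{r-1})$ determine each other. Under $P_0$ the $B_r$ are independent, with Beta$(1,r)$ laws. For real numbers $t_r$ define

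$$\xi_r=(r+1)B_r-1=Y_{r+1}/\bar Y_{r+1}-1,\qquad \Lambda_r=\prod_{j=1}^{r-1}(1+t_j\xi_j).$$

Then $E_0\xi_r=0$ and $E_0\xi_r^2\le1$, and $\Lambda_r$ is a $P_0$-martingale. Let $Q$ be the signed measure with density $\Lambda_R$ relative to $P_0$. It is a probability measure if every $t_r$ lies in $[0,1]$. Its essential property is that

$$\text{the average of }\Lambda_r\text{ over all permutations of }Y_1,\dots,Y_r\text{ equals }1. \tag{2.4}$$

Indeed, if this holds for $r$, then averaging $\Lambda_{r+1}$ over permutations of the first $r$ variables leaves $1+t_r\xi_r$. Averaging over the choice of the last variable then removes $\xi_r$. Consequently *every symmetric test has exactly the same rejection probability under $Q$ as under $P_0$.*

**LEMMA 2.2.** *Assume (B), and let $R=o(n^{4\rho/(4\rho+1)})$. Put $\theta_i=1/\mu_i$, $\bar\theta_r=r^{-1}\sum_{i\le r}\theta_i$ and $t_r=1-\theta_{r+1}/\bar\theta_r$. Then the laws of $W_R$ under $P_F$ and $Q$ differ by $o(1)$ in total variation.*

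**PROOF.** By Lemma 2.1(b) we may take the $Y_i$ to be independent exponentials with rates $\theta_i$. The density of $W_r$ relative to its null law is then $\prod_{i\le r}\theta_i/(\theta\cdot W_r)^r$. Hence the conditional density of $B_r$ given $W_r$, relative to Beta$(1,r)$, is $f_{t_r^*}$, where

$$f_t(b)=(1-t)(1-tb)^{-(r+1)},\qquad t_r^*=1-\theta_{r+1}/(\theta\cdot W_r).$$

Both $t_r$ and $t_r^*$ are bounded in absolute value by $K\delta_r$.

Let $v=(r+1)b$ and $|t|\le1/20$. The function $1/f_t$, and $f_t$ with its first two $t$-derivatives, are bounded by $K(1+v)^2e^{v/19}$. Also $P_0\{(r+1)B_r>v\}\le e^{-v/2}$, and the derivative of $f_t(B_r)$ at $t=0$ is $\xi_r$. Taylor's theorem gives, for $|t|,|t'|\le1/20$,

$$E_0\{(f_{t'}-f_t)^2/f_t\}\le K(t'-t)^2,\qquad E_0\{(1+t\xi_r-f_t)^2/f_t\}\le Kt^4. \tag{2.5}$$

Next,

$$|t_r^*-t_r|\le K\Big|\sum_{i\le r}(\theta_i-\bar\theta_r)(Y_i-1)\Big|\Big/T_r.$$

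The sum has mean $O(r\delta_r^2)$, and its centred $L^4$ norm is $O(r^{1/2}\delta_r)$. Since $ET_r^{-4}\le Kr^{-4}$ for $r\ge5$, we obtain $E(t_r^*-t_r)^2\le K(\delta_r^4+\delta_r^2/r)$. For $r\le4$ this bound is immediate. By (2.5) and the chain rule, the divergence of the law of $W_R$ from the law $Q'$ with density $\prod_{r<R}f_{t_r}(B_r)$ is $O(R\delta_R^4+\delta_R^2)=o(1)$.

Finally, the $B_r$ are independent under $Q'$. The second bound in (2.5) gives

$$E_{Q'}(dQ/dQ'-1)^2\le\prod_{r<R}(1+Kt_r^4)-1\to0. \qquad∎$$

**PROOF OF THEOREM 2.1.** The first assertion follows from Lemma 2.2 and (2.4). For the second, use Lemma 2.1(b) to take $Y_i=\mu_iZ_i$. Then

$$S/r=2+2\bar\mu_r^{-2}\,r^{-1}\sum_{i\le r}(\mu_i-\bar\mu_r)^2+O_p(r^{-1/2}).$$

Under $F_{\alpha\rho}$ the middle term is of exact order $\delta_r^2$, and $r^{1/2}\delta_r^2\to\infty$. Under $P_0$ that term is absent. ∎

We also record the cost of taking $r$ too large.

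**LEMMA 2.3.** *For each $F_{\alpha\rho}$ there is $c>0$ such that, if $R=o(n)$ and $R\delta_R^2\to\infty$, then*

$$P(\alpha-\hat\alpha_r\ge c\delta_R\text{ for all }R\le r<n)\to1.$$

**PROOF.** We have

$$\alpha\bar Y_r=\bar Z_r+r^{-1}\sum_{i\le r}\log\frac{1+U_{r+1}^\rho}{1+U_i^\rho}\ge\bar Z_r+\tfrac14\big(U_{r+1}^\rho-U_{\lceil r/2\rceil}^\rho\big).$$

Apply (2.2), noting that $R^{-1/2}=o(\delta_R)$. ∎

This settles the version of Hill's proposal that selects the *largest* accepted $r$. If the tests are symmetric with sizes at most $a<1$, Theorem 2.1 and Lemma 2.3 show that the resulting error under $F_{\alpha\rho}$ cannot be $o_p(n^{-\rho/(4\rho+1)})$.

## 3. Monotone tests

For positive vectors of equal length, write $y\prec y'$ if, for every $k$, the share of the total held by the $k$ largest coordinates is no greater in $y$ than in $y'$. Call a rejection region *monotone* if it is the union of an increasing and a decreasing Borel set for this order.

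One- and two-sided tests based on $\sum\phi(Y_i/\bar Y_r)$ with $\phi$ convex are monotone. So are tests based on Gini's statistic, and all symmetric tests whose acceptance region for $W_r$ is convex (Marshall and Olkin, 1979).

**THEOREM 3.1.** *Assume (B), and let $0<\kappa<4\rho/(4\rho+1)$. For every procedure whose rejection regions are monotone,*

$$P_F(\tau\le n^\kappa)-P_0(\tau\le n^\kappa)\to0.$$

*In particular, if its level is at most $a$, then under $F_{\alpha\rho}$ and for each $\varepsilon>0$ we have $|\hat\alpha_\tau-\alpha|\ge n^{-\rho/(4\rho+1)-\varepsilon}$ with probability at least $1-a-o(1)$.*

The proof encloses the whole sequence of samples between two sequences that are indistinguishable from the null. The device resembles sprinkling in percolation theory.

**PROOF.** Put $R=[n^\kappa]$ and $r_1=[n^{2\rho/(2\rho+1)}/\log n]$. In view of Lemma 2.1(a), assume $R>r_1$. By Lemma 2.1(b) take $Y_i=\mu_iZ_i$. We may also reset $\mu_i=1$ for $i\le r_1$, because the resulting divergence is $O(r_1\delta_{r_1}^2)=o(1)$.

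Let $\ell$ denote a power of $\log n$ that may change at each appearance. For $r>r_1$ we have $r^{-1/2}\le\ell\delta_r$. Put $\zeta=\delta_RR^{-1/4}$. Both $\delta_R^2/\zeta$ and $\zeta R^{1/2}$ tend to zero as a negative power of $n$.

Let $\psi(x)=e^{x/2}-x^{-1/2}$ on $I=[(R\log n)^{-1},\log(R\log n)]$, and extend $\psi$ continuously by constants outside $I$. Define $\phi_\pm(x)=x\{1\pm\zeta\psi(x)\}$. Then $\phi_\pm'\to1$ uniformly. By (2.3), the divergence of $(\phi_\pm(Z_i))_{i\le R}$ from $(Z_i)_{i\le R}$ is at most

$$KR\zeta^2\int_0^\infty\{\psi(x)+x\psi'(x)\}^2e^{-x}dx\le\ell R\zeta^2\to0. \tag{3.1}$$

We shall prove that, with probability tending to one, for all $r\le R$,

$$(\phi_-(Z_i))_{i\le r}\prec(Y_i)_{i\le r}\prec(\phi_+(Z_i))_{i\le r}, \tag{3.2}$$

and that the same holds with $Z_i$ in place of $Y_i$.

This suffices. Consider the indicator that some $r\le R$ falls in the increasing part of its rejection region. Its values at $Y$ and at $Z$ lie between its values at $\phi_-(Z)$ and $\phi_+(Z)$, whose expectations differ by $o(1)$ by (3.1). So its values at $Y$ and $Z$ agree with probability tending to one. The decreasing parts are treated in the same way. The last assertion of the theorem then follows from Lemma 2.3.

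To prove (3.2), let $x_1>\dots>x_r$ be the ordered values of $Z_1,\dots,Z_r$. Let $G$ index either the $k$ largest or the $k$ smallest of them. Applying $\phi_\pm$ changes the share of $G$ by

$$\pm\zeta\sum_{i\in G}\sum_{j\notin G}x_ix_j\{\psi(x_i)-\psi(x_j)\}\Big/\Big\{\sum_i x_i\sum_i\phi_\pm(x_i)\Big\}. \tag{3.3}$$

Since $\psi$ is nondecreasing, all terms have the same sign. This proves (3.2) for $Z$, and hence for $Y$ when $r\le r_1$.

For $r>r_1$, let $\nu_i$ be the multiplier $\mu_j/\bar\mu_r$ attached to $x_i$. With probability tending to one, the following statements hold simultaneously for $r_1<r\le R$ and $1\le k\le r$.

(i) All $x_i$ lie in $I$, and their mean and empirical distribution function are within $o(1)$ of those of the unit exponential law.

(ii) Both $e^{-x_k}$ and $1-e^{-x_{r+1-k}}$ lie between $k/(\ell r)$ and $\ell k/r$.

(iii) Every interval $J$ contains at most $\ell\{1+rP(Z_1\in J)\}$ of the $x_i$.

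(iv) $|\sum_{i\in G}x_i(\nu_i-1)|\le\ell\delta_r(\sum_{i\in G}x_i^2)^{1/2}$.

Here (i) follows from a union bound, the strong law and the Glivenko–Cantelli theorem. For the lower bounds in (ii), use Daniels' identity $P\{\sup_u\mathbb G_r(u)/u\ge x\}=1/x$ for the uniform empirical distribution function $\mathbb G_r$ (Shorack and Wellner, 1986). Apply it with $x=(\log n)^2$ when $r$ is a power of two, and use monotonicity in $r$. The upper bounds hold because every uniform spacing is at most $\ell/r$. For (iii), divide the line into $r$ cells of probability $1/r$. A cell contains $\log n$ or more points with probability at most $1/\lceil\log n\rceil!$.

For (iv), note that given the $x_i$, the $\nu_i$ are a uniformly random permutation of numbers that have mean one and lie within $K\delta_r$ of one. Reveal those indexed by $G$ in decreasing order of $x_i$. The corresponding martingale differences are bounded by $K\delta_rx_i$, so Azuma's inequality and a union bound apply.

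It is enough to compare shares for $k\le r/2$. Let $c$ be the innermost value in $G$, namely $x_k$ or $x_{r+1-k}$. By (i), $x_i\le\ell c$ on $G$. Multiplication by the $\nu_i$ alters the set of $k$ extreme terms only by exchanging points within $K\delta_rc$ of $c$. By (ii) and (iii) there are at most $\ell(1+\delta_rk)$ such points, and each exchange alters the sum by at most $K\delta_rc$. Now use (iv), both for $G$ and for the whole sample. The shares of the $k$ extreme terms in $Y$ and in $Z$ differ by at most

$$\ell c(\delta_rk^{1/2}+\delta_r^2k)/r\le\ell\,\delta_R^2\,c\,(k/r)^{1/2}. \tag{3.4}$$

We compare this with (3.3). If $G$ is the upper group, keep only the $j$ in the lowest quarter of the sample. For these, $\psi(x_i)-\psi(x_j)\ge e^{x_i/2}/K$ and $\sum_jx_j\ge r/K$. Thus (3.3) has absolute value at least $\zeta kce^{c/2}/(Kr)$.

If $G$ is the lower group, keep only the $j$ in the highest quarter. Then $\psi(x_j)-\psi(x_i)\ge x_i^{-1/2}/K$, and the absolute value is at least $\zeta\sum_{i\in G}x_i^{1/2}/(Kr)$.

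By (ii), both bounds are at least $\zeta c(k/r)^{1/2}/\ell$. This exceeds (3.4) for large $n$, which proves (3.2). ∎

## 4. A symmetric procedure with logarithmic loss

We now give the tests described in the introduction. Let $z=z_n$ satisfy

$$z/\log n\to\infty,\qquad z^2\le(\log n)^3.$$

For $2^j\le r<2^{j+1}$, reject exponentiality of $Y_1,\dots,Y_r$ if $2^j\ge\log n$ and

$$2^{j/2}\log\Big(\bar Y_r\big/\min_{i\le r}Y_i\Big)\quad\text{is within }1\text{ of an integer multiple of }z. \tag{4.1}$$

These tests are symmetric and nonrandomized, and they do not involve $\rho$.

**THEOREM 4.1.** *The level of procedure (4.1) tends to zero. For every $\rho>0$ and every $F$ satisfying (A),*

$$\hat\alpha_\tau-\alpha=O_p(\varepsilon_n),\qquad \hat C_\tau-C=O_p(\varepsilon_n\log n),\qquad\text{where }\varepsilon_n=(z^2/n)^{\rho/(2\rho+1)}.$$

*In particular, if $L_n/(\log n)^2\to\infty$, the choice $z^2=\min\{L_n,(\log n)^3\}$ achieves (1.2).*

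Consider $F_{\alpha\rho}$, and take $R=[n^\kappa]$ with $2\rho/(2\rho+1)<\kappa<4\rho/(4\rho+1)$. By Theorem 4.1 and Lemma 2.3, the procedure stops before $R$ with probability tending to one. By Lemma 2.2 the same is true under $Q$, which is a probability measure here because $\eta$ is increasing. Against $Q$, therefore, the procedure has level tending to zero and power tending to one, although each of its tests has power *exactly* equal to its size.

**PROOF.** We first bound the level, taking $Y_i=Z_i$. Fix $s=2^j\ge\log n$ and put $\Delta=zs^{-1/2}$. For $i<2s$ define

$$M_i=\min_{k\le s,\,k\ne i}Z_k,\qquad D_i=s^{-1}\Big\{1+M_i+\max_{r<2s}\Big|\sum_{k\le r,\,k\ne i}(Z_k-1)\Big|\Big\}.$$

These variables are independent of $Z_i$, and $\|M_i\|_2\le K/s$ and $\|D_i\|_2\le Ks^{-1/2}$.

Suppose that some $r\in[s,2s)$ is rejected, with the minimum attained at $i$. Then $Z_i\le M_i$ and $|\bar Z_r-1|\le D_i$. If $D_i\le\frac12$, it follows that $\log Z_i$ is within $d=2D_i+s^{-1/2}$ of a multiple of $\Delta$.

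The density of $\log Z_i$ is at most $e^x$. The points within $d$ of a multiple of $\Delta$ occupy length at most $Kd(1+1/\Delta)$ in any unit interval. Given the other variables, the event therefore has probability at most

$$KM_i(D_i+s^{-1/2})(1+1/\Delta).$$

This bound also holds when $D_i>\frac12$, since $P(Z_i\le M_i\mid M_i)\le M_i$. Taking expectations and summing over $i$, we find that a rejection occurs in $[s,2s)$ with probability at most $K(s^{-1/2}+z^{-1})$. Hence

$$P_0(\tau<m)\le K\{(\log n)^{-1/2}+z^{-1}\log n\}\to0. \tag{4.2}$$

Now assume (A). Put $b=\lceil\varepsilon_n^{-2}\rceil$, and choose $J$ with $z^2\varepsilon_n^{-2}\le2^J<2z^2\varepsilon_n^{-2}$. Then $b\delta_b^2=O(z^{-4\rho})$ and $\delta_{2^J}=O(\varepsilon_n)$. Lemma 2.1(a) and (4.2) give $P_F(\tau\le b)\to0$. By (2.1) and (2.2),

$$\max_{b\le r\le2^J}|\alpha\bar Y_r-1|=O_p(b^{-1/2}+\delta_{2^J})=O_p(\varepsilon_n). \tag{4.3}$$

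It remains to control $\bar Y_r$ between $2^J$ and $\tau$. With probability tending to one, $\frac12\le\alpha Y_i/Z_i\le\frac32$ for all $i\le m$, and

$$|\log(\bar Y_r/\bar Y_{r-1})|\le Kr^{-1}\log n<r^{-1/2}\qquad(2^J<r\le m).$$

Work on this event. Divide the indices from $2^J$ to $m$ into stretches, starting a new stretch at each power of two and at each new minimum of the $Y_i$. The number of new minima in $[2^j,2^{j+1})$ is at most

$$N_j=\#\Big\{r\in[2^j,2^{j+1}):Z_r\le3\min_{i<r}Z_i\Big\},\qquad EN_j=\sum_{2^j\le r<2^{j+1}}\frac3{r+2}\le3.$$

Within a stretch, the statistic in (4.1) moves by steps smaller than one, so it cannot jump over a tooth. Until a rejection occurs it stays between two adjacent teeth, and $\log\bar Y_r$ varies by less than $z2^{-j/2}$. Allowing one further step for each stretch, we obtain

$$\max_{2^J\le r\le\tau}|\log(\bar Y_r/\bar Y_{2^J})|\le(z+1)\sum_{j\ge J}(1+N_j)2^{-j/2}=O_p(\varepsilon_n).$$

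Together with (4.3), this gives

$$\max_{b\le r\le\tau}|\alpha\bar Y_r-1|=O_p(\varepsilon_n), \tag{4.4}$$

which proves the result for $\hat\alpha_\tau$.

For the scale parameter, sum the identity

$$\log(X_{n,r+2}/X_{n,r+1})=\bar Y_{r+1}-\bar Y_r+\bar Y_r/(r+1)$$

over $b\le r<\tau$. By (4.4), $\alpha\log(X_{n,\tau+1}/X_{n,b+1})=\log(\tau/b)+O_p(\varepsilon_n\log n)$. Condition (A) gives $\alpha\log X_{n,b+1}=\log\{b/(nC)\}+O_p(\varepsilon_n)$. Therefore

$$\alpha\log X_{n,\tau+1}=\log\{\tau/(nC)\}+O_p(\varepsilon_n\log n).$$

Replacing $\alpha$ by $\hat\alpha_\tau$ on the left introduces an error of the same order, and the result for $\hat C_\tau$ follows. ∎

## 5. A lower bound for symmetric procedures

We show next that no choice of symmetric tests improves on Theorem 4.1. No restriction is placed on sizes or on the level.

**THEOREM 5.1.** *Suppose that a symmetric procedure satisfies (1.2) under $F_{1\rho}$ for every $\rho$ in a nonempty open interval. Then $L_n/(\log n)^2\to\infty$.*

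The main step is the following inequality. Roughly, it says that a drift of $z$ standard errors can multiply the rejection probability of a symmetric procedure only by a factor of order $1+z$. We decompose according to the *last* rejection, as in the last-exit method of potential theory (Chung, 1973).

**THEOREM 5.2.** *Let $0\le t_r\le1$ for $r<R$, and put $d_s=\max_{r<s}t_r$, with $d_0=d_1=0$. Given any symmetric tests, let $\tau$ be the first rejected index. Let $\lambda$ be the last rejected index not exceeding $R$, with $\lambda=0$ if there is none. Then, for an absolute constant $K$,*

$$|Q(\tau\le R)-P_0(\tau\le R)|\le K\{E_0(d_\lambda\lambda^{1/2})+d_R\}.$$

**PROOF.** We have $\Lambda_R-1=\sum_{r<R}t_r\Lambda_r\xi_r$. Under $P_0$, the variable $\xi_r$ is centred and independent of $\Lambda_rI(\tau\le r)$. Therefore

$$Q(\tau\le R)-P_0(\tau\le R)=\sum_{r<s\le R}t_rE_0\{\Lambda_rI(\tau>r)\,\xi_r\,I(\lambda=s)\}. \tag{5.1}$$

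We symmetrize each term three times.

First, $\xi_rI(\lambda=s)$ is invariant under permutations of $Y_1,\dots,Y_r$. So $\Lambda_rI(\tau>r)$ may be replaced by its average $u_r$ over those permutations. By (2.4), $0\le u_r\le1$.

Second, $u_rI(\lambda=s)$ is invariant under permutations of $Y_{r+1},\dots,Y_s$. So $\xi_r$ may be replaced by

$$\bar\xi_{rs}=\frac1{s-r}\sum_{j=r+1}^s\frac{r(Y_j-\bar Y_r)}{r\bar Y_r+Y_j}.$$

Third, $I(\lambda=s)$ is invariant under all permutations of $Y_1,\dots,Y_s$. After bounding $u_r$ by one, we find that the expectation in (5.1) has absolute value at most $E_0\{b_{rs}I(\lambda=s)\}$, where $b_{rs}$ is the average of $|\bar\xi_{rs}|$ over those permutations.

Let $\Omega_s$ be the event that $s^{-1}\sum_{i\le s}(Y_i/\bar Y_s)^2\le3$. We claim that on $\Omega_s$,

$$b_{rs}\le K\{r^{-1/2}+(s-r)^{-1/2}\}. \tag{5.2}$$

Rescale so that $\bar Y_s=1$, and order the $s$ values at random. Let $x$ be the mean of the first $r$ values and $y$ the mean of the rest. If $x\ge\frac12$, comparison of each term of $\bar\xi_{rs}$ with $(Y_j-x)/x$ gives

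$$|\bar\xi_{rs}|\le2|y-x|+\frac1{r(s-r)}\sum_{j=r+1}^s(4Y_j^2+2Y_j).$$

Both $x$ and $y$ have mean one, and their variances are at most $2/r$ and $2/(s-r)$. The last term has mean at most $14/r$.

If $x<\frac12$, use $|\bar\xi_{rs}|\le r$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus $Ee^{-vrx}\le(1-v+\frac32v^2)^r$ for $v>0$, and the choice $v=\frac16$ gives $P(x<\frac12)\le e^{-r/24}$. This proves (5.2).

Moment inequalities for sums of independent variables give $P_0(\Omega_s^c)\le Ks^{-6}$. Also $E_0b_{rs}^2\le E_0\xi_r^2\le1$. Hence $E_0\{b_{rs}I(\Omega_s^c)\}\le Ks^{-3}$. Summing over $r<s$, we bound the absolute value of (5.1) by

$$K\sum_{s\le R}d_s\{s^{1/2}P_0(\lambda=s)+s^{-2}\}. \qquad∎$$

We need two further lemmas. The first converts a bound on the overall false-alarm probability into a bound on the sum over dyadic blocks.

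**LEMMA 5.1.** *Given symmetric tests, let $a<1$ be the $P_0$-probability of a rejection at some $r\le R$. Let $p_j$ be the $P_0$-probability of a rejection at some $r\le R$ in $[2^j,2^{j+1})$. Then $\sum_jp_j\le Ka/(1-a)$, for an absolute constant $K$.*

**PROOF.** Let $I_j$ be the indicator with mean $p_j$, and put $N=\sum_jI_j$. For $k>j$, the variable $I_k$ is symmetric in $Y_1,\dots,Y_{2^k}$. Split these into $2^{k-j-1}$ groups of $2^{j+1}$ consecutive variables. The conditional expectations of $I_k$ given the separate groups are independent and identically distributed. By Bessel's inequality, each has variance at most $2^{j+1-k}p_k$.

Since $I_j$ depends only on the first group,

$$\operatorname{cov}(I_j,I_k)\le2^{(j+1-k)/2}(p_jp_k)^{1/2}.$$

Thus $\operatorname{var}N\le KE_0N$, and $a\ge(E_0N)^2/E_0N^2\ge E_0N/(E_0N+K)$. ∎

The second lemma shows that stopping early is costly. Write $P_0^\alpha$ for the law of independent exponentials with rate $\alpha$.

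**LEMMA 5.2.** *If $\tilde\alpha$ is any measurable function of $Y_1,\dots,Y_b$ and $0<\alpha_1<\alpha_2$, then*

$$\int_{\alpha_1}^{\alpha_2}P_0^\alpha(|\tilde\alpha-\alpha|\le\varepsilon)\,d\alpha\le2\varepsilon\{1+b^{1/2}\log(\alpha_2/\alpha_1)\}.$$

**PROOF.** Let $p_\alpha$ be the joint density. The left side is at most $2\varepsilon\int\sup_\alpha p_\alpha\,dy$, the supremum being over $[\alpha_1,\alpha_2]$. Now $\sup_\alpha p_\alpha\le p_{\alpha_1}+\int_{\alpha_1}^{\alpha_2}|\partial_\alpha p_\alpha|\,d\alpha$, and $\int|\partial_\alpha p_\alpha|\,dy\le b^{1/2}/\alpha$ by the Cauchy–Schwarz inequality. ∎

For the rest of the paper, put

$$\varepsilon_n(\rho)=(L_n/n)^{\rho/(2\rho+1)},\qquad r_n(\rho)=L_n\varepsilon_n(\rho)^{-2}.$$

Then $(r_n/n)^\rho=\varepsilon_n$ and $r_n\varepsilon_n^2=L_n$. When $L_n=n^{o(1)}$ we have, on compact intervals of $\rho$ and for large $n$,

$$\frac{d}{d\rho}\log r_n(\rho)=\frac{2\log(n/L_n)}{(2\rho+1)^2}\ge K^{-1}\log n. \tag{5.3}$$

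**PROOF OF THEOREM 5.1.** Suppose that the conclusion fails. Then (1.2) holds along a subsequence with $L_n=(\log n)^2$, and we work along that subsequence. Choose $\rho_1<\rho_2<\rho_3$ in the interval. Put $b=[n^\kappa]$, where

$$2\rho_2/(2\rho_2+1)<\kappa<2\rho_3/(2\rho_3+1).$$

We first show that $a_n=P_0(\tau\le b)\to0$. Put $\varepsilon=\varepsilon_n(\rho_3)\log n$, so that $\varepsilon b^{1/2}\to0$. Applying Lemma 2.1(a) and (1.2) to $F_{1\rho_3}$ gives

$$a_n\le P_0(|\hat\alpha_{\tau\wedge b}-1|\le\varepsilon)+o(1).$$

By scale invariance, the probability on the right is at most $P_0^\alpha(|\hat\alpha_{\tau\wedge b}-\alpha|\le2\varepsilon)$ for each $\alpha\in[1,2]$. It tends to zero by Lemma 5.2. Lemma 5.1, applied to the indices up to $b$, now gives $\sum_jp_j\to0$.

Fix $M\ge1$. For $\rho\in[\rho_1,\rho_2]$ put $R=[Mr_n(\rho)]$, which is less than $b$ for large $n$. Let $Q_\rho$ be the measure that Lemma 2.2 associates with $F_{1\rho}$. Since $\eta$ is positive and increasing, $0\le t_r<1$ and $d_s\le\rho(s/n)^\rho$. Also $P_0(2^j\le\lambda<2^{j+1})\le p_j$ and $R^{1/2}\delta_R\le K\log n$. Theorem 5.2 yields

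$$Q_\rho(\tau\le R)\le a_n+K\log n\sum_{j:\,2^j\le R}p_j(2^j/R)^{1/2}+o(1),$$

uniformly in $\rho$, with $K$ depending on $M$, $\rho_1$ and $\rho_2$. By (5.3), for every $j$,

$$\int_{\rho_1}^{\rho_2}(2^j/R)^{1/2}I(2^j\le R)\,d\rho\le K/\log n.$$

Hence $\int Q_\rho(\tau\le R)\,d\rho\le K(a_n+\sum_jp_j)+o(1)\to0$. Lemma 2.2 and bounded convergence give

$$\int_{\rho_1}^{\rho_2}P_{F_{1\rho}}\{\tau\le Mr_n(\rho)\}\,d\rho\to0\qquad\text{for every }M. \tag{5.4}$$

On the other hand, by Lemma 2.3 the event $\tau>Mr_n(\rho)$ entails $|\hat\alpha_\tau-1|\ge cM^\rho\varepsilon_n(\rho)$, apart from a set of probability $o(1)$. So (1.2) implies that for each $\rho$ there is an integer $M$ with

$$\liminf P_{F_{1\rho}}\{\tau\le Mr_n(\rho)\}\ge\tfrac34. \tag{5.5}$$

Some single $M$ serves for a set of $\rho$ of positive measure. By Fatou's lemma this contradicts (5.4). ∎

## 6. General stopping rules

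Finally we separate the cost of symmetry from the cost of proceeding sequentially. Let $\tau\le n-1$ be any stopping time of $Y_1,Y_2,\dots$, possibly depending on $n$. This includes stopping at the first rejection by any tests of $X_{n1},\dots,X_{n,r+1}$ that do not depend on the unit of measurement.

**THEOREM 6.1.** *If $\liminf L_n/\log\log n>0$, there is a stopping time that satisfies (1.2) for every $\rho>0$ and every $F$ obeying (A). Conversely, if a stopping time satisfies (1.2) under $F_{\alpha\rho}$ for all $(\alpha,\rho)$ in a nonempty open set, then $\liminf L_n/\log\log n>0$.*

The first assertion is essentially known; see Drees and Kaufmann (1998) and Boucheron and Thomas (2015). The converse uses a change of measure of the kind that produces the iterated logarithm in sequential testing (Farrell, 1964).

**PROOF.** For the first assertion, replace (4.1) by the condition $2^{j/2}|\log(\bar Y_r/\bar Y_{2^j})|>z$, where $z^2=K_0\log\log n$. By the maximal form of Bernstein's inequality, each dyadic block with $2^j\ge\log n$ contains a rejection with $P_0$-probability at most $2e^{-z^2/K}$. So the level tends to zero if $K_0$ is large. Before a rejection, $\log\bar Y_r$ varies by at most $2z2^{-j/2}$ within the $j$th block. The argument leading to (4.4) therefore applies.

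For the converse, suppose that $L_n=o(\log\log n)$ along a subsequence. By increasing $L_n$ we may assume that $L_n\to\infty$. Restrict $(\alpha,\rho)$ to a compact rectangle of positive area in the given set, and put $b=[r_n(\rho)/L_n^2]$. Lemma 2.1(a) and (1.2) give

$$P_{F_{\alpha\rho}}(\tau\le b)\le P_0^\alpha\{|\hat\alpha_{\tau\wedge b}-\alpha|\le L_n^{1/4}\varepsilon_n(\rho)\}+o(1).$$

By Lemma 5.2, the first term on the right has integral $O(L_n^{-1/4})$ over the rectangle. Along a further subsequence, therefore, $P_{F_{\alpha\rho}}(\tau\le b)\to0$ for almost every $(\alpha,\rho)$.

Fix such a pair. As in (5.5), there is an $M$ for which the event $H_n=\{b<\tau\le Mr_n(\rho)\}$ eventually has probability at least $\frac23$. By Lemma 2.1(b), it eventually has probability at least $\frac12$ when the $Y_i$ are independent exponentials with means $\mu_i/\alpha$. On the first $[Mr_n]$ coordinates, the divergence $\mathcal D$ of that law from $P_0^\alpha$ is $O(L_n)$. Since $\mathcal D\ge\frac12\log\{1/P_0^\alpha(H_n)\}-\log2$, we have $P_0^\alpha(H_n)\ge(\log n)^{-1/2}$ for large $n$. Hence, eventually,

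$$P_0^\alpha\{|\log\tau-\log r_n(\rho)|\le2\log L_n\}\ge(\log n)^{-1/2}.$$

The law $P_0^\alpha$ does not involve $\rho$. By (5.3), the integral of the left side over the rectangle is $O(\log L_n/\log n)$. Multiplying by $(\log n)^{1/2}$ and applying Fatou's lemma gives a contradiction. ∎
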